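\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\numberwithin{equation}{section}

\title{\bf Random Discounting and Unanimity on Small Menus:\\ a Sperner Bound under Common Tie-breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the model of \citet{Ma}, each of $N$ individuals draws a discount factor from the same $M$ values and breaks ties by a second, nonatomic draw. Suppose that the tie-breaker is common, and that the planner chooses a project with probability at least one half whenever all individuals do. Her distribution is then a mixture of theirs. We ask how large the menus in this condition must be when the horizon of the projects is unrestricted. The largest $N$ for which menus of $K$ projects suffice, whatever $M$ is, equals $(1+\Theta(1/K))\binom{K-1}{\lfloor (K-1)/2\rfloor}$. The least sufficient menu size is $\log_2 d+\frac12\log_2\log_2 d+O(1)$, where $d=\min\{N,M-1\}$; Ma's proof uses $M+1$. Over all $N$ and $M$, the planner's worst-case distance from the mixtures is $(1+o(1))2^{-K}$. By contrast, Ma's dictatorship theorem for heterogeneous tie-breakers needs menus of exactly three projects. Ma's linearity theorem for separable rules needs only two when $M\geq3$, and it fails when $M=2$.
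\end{abstract}

\section{Introduction}

A public body that evaluates long-lived projects has to settle on a way of discounting, although its members disagree about the discount factor and are themselves unsure of it. A familiar solution is to take a weighted average of their probability distributions. One would like to derive this solution from a requirement on the body's choices, and the derivation is more convincing when those choices are simple.

\citet{Ma} gives such a derivation as part of an ex post approach to social discounting. Each of $N$ individuals has a distribution over $M$ discount factors and resolves indifference with a random tie-breaker. The requirement is unanimity: a project that every individual picks from a menu at least half of the time is picked by the planner at least half of the time. Ma shows that, with a common tie-breaker, the planner's distribution is a convex combination of the individuals' distributions. We call this the mixture property. It is the first step of Ma's linearity theorem, in which a separability assumption is added to make the weights constant. With heterogeneous tie-breakers, Ma obtains a dictator instead.

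These arguments use menus of $M+1$ projects. To see what this means, think of two hundred countries that report distributions on a grid of a thousand discount factors. The proof then appeals to unanimity in choices among more than a thousand projects, and a finer grid calls for still larger menus. How much of this is necessary?

We answer the question by imposing unanimity only on menus of at most $K$ projects, with no limit on their horizon. Our main result is that the mixture property holds, for every $M$, for up to
\[
\bigl(1+\Theta(1/K)\bigr)\binom{K-1}{\lfloor (K-1)/2\rfloor}
\]
individuals and for no more. Eleven projects are therefore enough for the two hundred countries, however fine the grid. On the other hand, no fixed menu size serves all societies. The binomial coefficient is the size of the largest antichain of subsets of a $(K-1)$-element set. It appears because a project has $K-1$ rivals, and its chance of being chosen at a given discount factor depends on which of them tie with it.

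We next ask how far from a mixture the planner can be when $N$ and $M$ are unrestricted. For $K\geq3$, the worst-case total variation distance lies between $1/(2^K+2)$ and $1/(2^K-4)$. In the examples behind the lower bound, every choice probability of the planner on a menu of at most $K$ projects equals that of some individual. She is nevertheless more patient than all of them.

Finally we return to Ma's two theorems on aggregation rules. Their assumptions link different profiles, and the required menu size turns out to be a constant. For the dictatorship theorem it is exactly three. For the linearity theorem it is two, provided that $M\geq3$. That theorem is stated for $M\geq2$, and we give a counterexample with $M=2$.

Two bodies of work are related to ours. The first concerns linear aggregation in the tradition of \citet{Harsanyi}. \citet{Mongin} and \citet{GSS} derive linear pooling of nonatomic beliefs by means of Lyapunov's convexity theorem, and \citet{HZ} prove the impossibility result on which Ma's dictatorship theorem is modeled. Apart from Ma's paper, the closest work is \citet{EV}. They characterize mixtures of regular random expected utilities \citep{GP} by a Pareto axiom on choice probabilities, imposed on menus of every size. We know of no earlier lower bound on the menu size needed in Ma's model, and of no upper bound that is independent of $M$.

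The second is extremal set theory, beginning with \citet{Sperner}. Our positive result uses a family of sets due to \citet{KT}, which is built from the codes of \citet{GS}. Our negative result uses the random chain method of \citet{Lubell}. Bounds of the same form as ours are known for families that avoid certain fixed patterns of inclusions \citep{KT,CK}. The step specific to our problem is to find prescribed choice probabilities that force the sets of tied rivals to be almost an antichain.

Section~\ref{sec:model} sets up the model and describes the choice probabilities that small menus generate. Section~\ref{sec:mixture} gives the two results on the mixture property, and Section~\ref{sec:rules} compares them with the results for aggregation rules. The Appendix contains the proofs.

\section{Problem Formulation and Choice from Small Menus}\label{sec:model}

There are $N\geq2$ individuals and $M\geq2$ discount factors $1\geq\beta_1>\cdots>\beta_M\geq0$. Let $\Delta$ be the set of probability vectors on these factors. Individual $n$ (he) has a distribution $P^n\in\Delta$, and the planner (she) has $P^0\in\Delta$. We call $\mathbf P=(P^1,\ldots,P^N)$ a profile, and a convex combination of its entries a mixture.

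A project is a nonnegative summable stream $x=(x_0,x_1,\ldots)$, with value $\langle\beta,x\rangle=\sum_t\beta^tx_t$ at the factor $\beta$. It has finite horizon if only finitely many of its payoffs are nonzero. A menu is a finite set of projects. A tie-breaker is an element of $\Omega$, the set of nonatomic Borel probability measures on $[0,1]$.

An agent with distribution $P$ and tie-breaker $\upsilon$ chooses from a menu $D$ in two stages. He first draws $\beta$ from $P$ and keeps the projects of highest value at $\beta$. He then draws $\gamma$ independently from $\upsilon$ and takes the remaining project of highest value at $\gamma$. Two distinct projects have equal value at only countably many $\gamma$, so the choice is almost surely unique. Write $\rho_{P,\upsilon}(x,D)$ for the probability that $x$ is chosen.

Given $K\geq2$, we say that $P^0$ is \emph{$K$-unanimous} for $\mathbf P$ if
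\begin{equation}\label{eq:unanimity}
\rho_{P^n,\upsilon}(x,D)\geq\tfrac12\ \text{ for } n=1,\ldots,N
\quad\Longrightarrow\quad \rho_{P^0,\upsilon}(x,D)\geq\tfrac12
\end{equation}
for every $\upsilon\in\Omega$, every menu $D$ with $|D|\leq K$, and every $x\in D$. Without the bound on $|D|$, this is Ma's condition for a common tie-breaker. Every mixture satisfies it, since $\rho_{P,\upsilon}$ is linear in $P$. By the \emph{mirror condition} we mean the same implication with $<\frac12$ in place of $\geq\frac12$ on both sides.

Throughout, $k=K-1$ is the number of rivals that a project may have, and $[k]=\{1,\ldots,k\}$. A \emph{belief function} on $[k]$ is a function
\[
g(U)=\sum_{R\subseteq U}\mu(R),\qquad U\subseteq[k],
\]
where $\mu$ is a probability distribution on the subsets of $[k]$. The term is that of \citet{Shafer}, except that we allow $\mu(\varnothing)>0$. Call $b\in[0,1]^M$ a \emph{$K$-test} if there is a belief function $g$ on $[k]$ such that every nonzero coordinate of $b$ is a value of $g$.

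\begin{lemma}\label{lem:tests}
(i) If $x\in D$, $|D|\leq K$ and $\upsilon\in\Omega$, there is a $K$-test $b$ such that $\rho_{P,\upsilon}(x,D)=P\cdot b$ for all $P\in\Delta$.

(ii) Every $K$-test arises in this way from some tie-breaker and some menu of $K$ finite-horizon projects. If the tie-breaker is prescribed, every $K$-test can be approximated arbitrarily well with such menus.
\end{lemma}

Here $b_m$ is the probability of choosing $x$ after drawing $\beta_m$. Suppose that $x$ survives the first stage, let $U$ be the set of rivals eliminated there, and let $R$ be the random set of rivals that are better than $x$ at $\gamma$. Then $x$ is chosen when $R\subseteq U$, an event of probability $g(U)$. The same structure underlies the inequalities of \citet{BM} for random utility.

\section{The Mixture Property}\label{sec:mixture}

Put
\[
d=\min\{N,M-1\},\qquad S_K=\binom{K-1}{\lfloor (K-1)/2\rfloor}.
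\]
The following theorem holds for every choice of the factors $\beta_1,\ldots,\beta_M$.

\begin{theorem}\label{thm:main}
(i) Let $K\geq4$ and $d\leq\bigl(1+\frac1{K+1}\bigr)S_K$. Then for every profile, every $K$-unanimous $P^0$ is a mixture.

(ii) There are integers $L_K$, depending only on $K$ and satisfying
\[
L_K\leq\Bigl(1+\frac{6+o(1)}{K}\Bigr)S_K\qquad\text{as }K\to\infty,
\]
such that whenever $d>L_K$, some profile has a $K$-unanimous $P^0$ that is not even an affine combination of $P^1,\ldots,P^N$. This $P^0$ satisfies
\begin{equation}\label{eq:min}
\rho_{P^0,\upsilon}(x,D)\geq\min_{1\leq n\leq N}\rho_{P^n,\upsilon}(x,D)
\quad\text{whenever }\upsilon\in\Omega,\ x\in D,\ |D|\leq K.
\end{equation}
\end{theorem}

Since $S_K$ is of order $2^K/\sqrt K$, the least menu size that yields the mixture property at all profiles is
\begin{equation}\label{eq:size}
\log_2d+\tfrac12\log_2\log_2d+O(1)\qquad\text{as }d\to\infty.
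\end{equation}
In fact the theorem determines it to within one project. Let $K_0$ be the least $K$ with $S_K\geq d$. Because $S_{K+1}/S_K\to2$, the least menu size is $K_0$ or $K_0-1$ for all large $d$. For a numerical illustration, part (i) shows that $11$ projects suffice for $273$ individuals, and $21$ for $193{,}154$.

The result does not hinge on the details of the unanimity condition. The proof of (i) needs \eqref{eq:unanimity} only for finite-horizon projects and for one arbitrary tie-breaker. By \eqref{eq:min}, the example in (ii) survives if unanimity is required at all thresholds rather than at one half. The Appendix also shows that the mirror condition can be met once $d\geq2L_K+2$, so that adding it leaves \eqref{eq:size} unchanged.

A simple example explains why some bound on $d$ is unavoidable. Let $P^0$ be uniform on the first $d+1$ factors, and let individual $n\leq d$ differ from the planner only in moving the mass of $\beta_n$ to $\beta_{n+1}$. Any other individuals copy individual $d$. Then $P^0$ is not a mixture, and \eqref{eq:min} can fail only for a test with $b_1<\cdots<b_{d+1}$. A $K$-test has at most $2^k+1$ distinct coordinates, so the mixture property fails when $d>2^k$.

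This count misses the true threshold by a factor of order $\sqrt K$, because the values of a belief function cannot be set independently. On an antichain they can be varied freely near $\frac12$, and this is the idea of part (i). For part (ii), we design individuals for whom a violating test must increase in rapidly shrinking steps. The sets on which a belief function takes such values can have very few inclusions among them.

The simple example also shows that small menus require long projects. If all payoffs vanish after date $T$, each rival ties with $x$ at no more than $T$ factors, and so $b$ has at most $T(K-1)+2$ distinct coordinates. Ma's projects have $T=3$. With such projects the menu size has to grow linearly in $d$.

We now turn to the size of the failure. Let $\|P-Q\|=\frac12\sum_m|P_m-Q_m|$. Let $\varepsilon(K)$ be the supremum of the distance from a $K$-unanimous $P^0$ to the set of mixtures, taken over all $N$, $M$, factors and profiles. For a probability weighting function $w$, the rank-dependent discount function associated with $P$ is
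\[
\delta_P(t)=\sum_{m=1}^M\Bigl[w\Bigl(\sum_{i\leq m}P_i\Bigr)-w\Bigl(\sum_{i<m}P_i\Bigr)\Bigr]\beta_m^t .
\]

\begin{theorem}\label{thm:distance}
For every $K\geq3$,
\[
\frac1{2^K+2}\leq\varepsilon(K)\leq\frac1{2^K-4}.
\]
The lower bound is approached, as $N$ and $M$ grow, by examples with two further properties.

(a) Whenever $\upsilon\in\Omega$, $x\in D$ and $|D|\leq K$, some individual $n$ has $\rho_{P^n,\upsilon}(x,D)=\rho_{P^0,\upsilon}(x,D)$.

(b) If all agents use the same strictly increasing $w$, then $\delta_{P^0}(t)>\delta_{P^n}(t)$ for every individual $n$ and every $t\geq1$.
\end{theorem}

Each additional project thus roughly halves the planner's freedom, however large the society. Property (b) bears on Ma's comparison of the ex ante and the ex post approaches. Under the ex ante Pareto condition, the social discount function is a convex combination of the individual ones \citep[Proposition~2.1]{Ma}. Under ex post unanimity on menus of any fixed size, it can lie above all of them at every future date.

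\section{Comparison with the Dictatorial and the Linear Rules}\label{sec:rules}

So far the profile has been fixed. We now let the planner follow a rule $F:\Delta^N\to\Delta$. The rule is dictatorial if there is an $n$ with $F(\mathbf P)=P^n$ for all $\mathbf P$. It is linear if $F(\mathbf P)$ is a mixture with weights that do not depend on $\mathbf P$.

Suppose first that the individuals may have different tie-breakers $\upsilon^1,\ldots,\upsilon^N$, and that the planner's tie-breaker is given by a function $G:\Omega^N\to\Omega$. Call the pair $(F,G)$ $K$-unanimous if \eqref{eq:unanimity} holds at all profiles and all tie-breakers, on menus of at most $K$ projects, when individual $n$ uses $(P^n,\upsilon^n)$ and the planner uses $F(\mathbf P)$ and $G(\upsilon^1,\ldots,\upsilon^N)$. \citet[Theorem~3.1]{Ma} derives a dictator from unanimity and the mirror condition on all menus, together with $F(P,\ldots,P)=P$.

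\begin{theorem}\label{thm:dictator}
Let $N,M\geq2$.

(i) If $(F,G)$ is $3$-unanimous, then $F$ is dictatorial.

(ii) There is a $2$-unanimous pair $(F,G)$ such that $F$ is not dictatorial, $F(P,\ldots,P)=P$ for all $P$, and the mirror condition holds on binary menus. When $M=2$, $F$ can be taken continuous and symmetric in the individuals.
\end{theorem}

Now return to a common tie-breaker. Call $F$ separable if $F(\mathbf P)=\sum_nf^n(P^n)$ for some functions $f^n:\Delta\to\mathbb R^M$. Ma's assumption that $F$ is smooth with vanishing cross derivatives implies this; we do not assume smoothness.

\begin{theorem}\label{thm:linear}
Let $N\geq2$, and consider separable rules with $F(P,\ldots,P)=P$ for all $P$.

(i) If $M\geq3$ and $F(\mathbf P)$ is $2$-unanimous for every $\mathbf P$, then $F$ is linear.

(ii) If $M=2$, there is such a rule that is polynomial and not linear, although $F(\mathbf P)$ is $K$-unanimous for every $\mathbf P$ and every $K$.
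\end{theorem}

Part (ii) shows that \citet[Theorem~3.2]{Ma} needs the hypothesis $M\geq3$. The proof given there infers from separability that the weight on $P^n$ depends on $P^n$ alone, and our example violates this inference.

The contrast with Theorem~\ref{thm:main} has a simple source. Both heterogeneous tie-breakers and separability allow us to examine one individual at a time. Without them, a single test must separate the planner from all $N$ individuals at once, and this is what makes the menu grow.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:tests}}

For a menu $\{x,y^1,y^2,\ldots\}$, write $p_j(\beta)=\langle\beta,x\rangle-\langle\beta,y^j\rangle$.

For (i), let $R(\gamma)=\{j:p_j(\gamma)<0\}\subseteq[k]$. Let $\mu$ be the distribution of $R(\gamma)$ under $\upsilon$, and let $g$ be the corresponding belief function. Let $b_m$ be the probability of choosing $x$ given the first draw $\beta_m$, so that $\rho_{P,\upsilon}(x,D)=P\cdot b$. If $p_j(\beta_m)<0$ for some $j$, then $b_m=0$. Otherwise put $U_m=\{j:p_j(\beta_m)>0\}$. The rivals that reach the second stage are those outside $U_m$. Up to a null set, $x$ is chosen exactly when $R(\gamma)\subseteq U_m$. Hence $b_m=g(U_m)$.

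For (ii) we need a construction of menus, which will be used again later.

\begin{lemma}\label{lem:menu}
Let $C_R$, $R\subseteq[k]$, be pairwise disjoint compact subsets of $[0,1]\setminus\{\beta_1,\ldots,\beta_M\}$, and let $s_{jm}\in\{-1,0,1\}$ for $j\in[k]$ and $m\leq M$. There is a menu of $k+1$ finite-horizon projects such that $p_j(\beta_m)=s_{jm}$, and such that on $C_R$ we have $p_j<0$ for $j\in R$ and $p_j>0$ for $j\notin R$.
\end{lemma}

\begin{proof}
Fix $j$. Consider the function equal to $s_{jm}$ at $\beta_m$, to $-1$ on the sets $C_R$ with $j\in R$, and to $1$ on the other sets $C_R$. It is continuous on a compact set, so it is a uniform limit of polynomials. To each approximating polynomial, add the Lagrange polynomial that corrects its values at $\beta_1,\ldots,\beta_M$. The corrections tend to zero uniformly, so we obtain a polynomial $p_j$ with the required values and signs. By adding small multiples of $\prod_m(\beta-\beta_m)$, we can make $p_1,\ldots,p_k$ distinct and nonzero.

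Let $T$ bound their degrees and let $c$ bound the absolute values of their coefficients. For $t\leq T$, put $x_t=c$ and let $y^j_t$ be $c$ minus the coefficient of $\beta^t$ in $p_j$. Let all later payoffs be zero.
\end{proof}

Let $b$ be a $K$-test with belief function $g$ and distribution $\mu$. If $b_m=0$, put $s_{jm}=-1$ for all $j$. Otherwise write $b_m=g(U_m)$, and put $s_{jm}=1$ for $j\in U_m$ and $s_{jm}=0$ for $j\notin U_m$. Take the sets $C_R$ to be disjoint nondegenerate closed intervals that avoid the factors, and let $\upsilon$ spread mass $\mu(R)$ uniformly over $C_R$. By the computation in (i), the menu of Lemma~\ref{lem:menu} generates $b$.

If $\upsilon$ is prescribed, partition $[0,1]$ into intervals with $\upsilon$-measures $\mu(R)$. Take the sets $C_R$ to be compact subsets of these intervals that avoid the factors and have total measure above $1-\eta$. The resulting test is within $\eta$ of $b$ in every coordinate. \qed

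\subsection{Proof of Theorem~\ref{thm:main}(i)}

Suppose that $P^0$ is not a mixture. By strict separation there is $h\in\mathbb R^M$ with $(P^n-P^0)\cdot h>0$ for all $n$. The vector of these $N$ numbers lies in the column space of the matrix with rows $P^n-P^0$, so it is a linear combination of at most $N$ columns. We may therefore assume that $h$ has at most $N$ nonzero coordinates. Its distinct coordinates are then $v_1<\cdots<v_L$, where $L\leq\min\{N+1,M\}=d+1$. After subtracting a constant from all coordinates, we have
\begin{equation}\label{eq:sep}
P^n\cdot h>0>P^0\cdot h,\qquad n=1,\ldots,N.
\end{equation}

We next describe the family of \citet{KT}, with the empty set added. Let $\ell=\lceil k/2\rceil$. As $k\geq3$, we have $2\leq\ell\leq k-1$. Classify the $(\ell-1)$-element subsets of $[k]$ by the sum of their elements modulo $k$, and let $\mathcal B$ be a largest class. Then
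\[
|\mathcal B|\geq\frac1k\binom k{\ell-1}=\frac{\ell}{k(k-\ell+1)}\,S_K\geq\frac{S_K}{k+2}.
\]
Two distinct $(\ell-1)$-element subsets of an $\ell$-element set have different sums modulo $k$. Hence each $\ell$-element set contains at most one member of $\mathcal B$. Let $\mathcal A$ consist of $\varnothing$, the members of $\mathcal B$, and all $\ell$-element sets. Then $[k]\notin\mathcal A$, and
\[
|\mathcal A|\geq1+\Bigl(1+\frac1{K+1}\Bigr)S_K\geq d+1\geq L.
\]

List $\mathcal A$ in order of nondecreasing size as $A_1=\varnothing,A_2,\ldots$. For $i\geq2$, the members of $\mathcal A$ properly contained in $A_i$ form a chain. Let $A_{\pi(i)}$ be the largest of them, and note that $\pi(i)<i$. For small $\tau>0$, put
\[
\mu(\varnothing)=\tfrac12+\tau v_1,\qquad \mu(A_i)=\tau\,(v_i-v_{\pi(i)})\quad(2\leq i\leq L),
\]
and give the remaining mass to $[k]$. This is a probability distribution. Its belief function satisfies $g(A_i)=\mu(A_i)+g(A_{\pi(i)})$ for $2\leq i\leq L$, and induction gives $g(A_i)=\frac12+\tau v_i$.

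Thus $b_m=\frac12+\tau h_m$ defines a $K$-test. By \eqref{eq:sep}, $P^n\cdot b>\frac12>P^0\cdot b$ for all $n\geq1$. Lemma~\ref{lem:tests}(ii) turns this into a violation of \eqref{eq:unanimity}. Since the inequalities are strict, it does so for any prescribed tie-breaker. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Call a sequence $v_1<\cdots<v_L$ \emph{lacunary} if
\[
v_{i+1}-v_i>2^{k+1}(v_{i+2}-v_{i+1}),\qquad i=1,\ldots,L-2.
\]
Summing a geometric series shows that such a sequence satisfies
\begin{equation}\label{eq:tail}
v_L-v_{i+1}<2^{-k}(v_{i+1}-v_i),\qquad i=1,\ldots,L-1.
\end{equation}
Let $L_K\leq2^k$ be the greatest length of a lacunary sequence of values of a belief function on $[k]$. The next lemma is the main step.

\begin{lemma}\label{lem:lacunary}
$L_K\leq\bigl(1+(6+o(1))/K\bigr)S_K$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Let $v_i=g(A_i)$, $i=1,\ldots,L$, be lacunary, where $g$ has distribution $\mu$. The sets $A_i$ are distinct. Since $g$ is monotone, $A_i\subsetneq A_r$ implies $i<r$. Let $\Gamma_i$ be the graph on $A_{i+1},\ldots,A_L$ in which two sets are joined if one contains the other.

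\emph{Step 1. If $A_i\subsetneq A_r$, then some element outside $A_i$ belongs to every set in the component of $A_r$ in $\Gamma_i$.}

The difference $g(A_r)-g(A_i)$ is at least $v_{i+1}-v_i$. It is the sum of at most $2^k$ masses $\mu(R)$, taken over the sets $R\subseteq A_r$ with $R\not\subseteq A_i$. By \eqref{eq:tail}, one such $R$ has
\[
\mu(R)>v_L-v_{i+1}.
\]
Consider an edge $B\subset B'$ of $\Gamma_i$. If $R$ were contained in $B'$ but not in $B$, we would have $\mu(R)\leq g(B')-g(B)\leq v_L-v_{i+1}$, which is false. So the two ends of an edge either both contain $R$ or both fail to. Hence every set in the component of $A_r$ contains $R$, and any element of $R\setminus A_i$ will do.

\emph{Step 2. Each $A_r$ properly contains at most $|A_r|$ of the sets $A_i$.}

Let these sets be $A_{i_1},\ldots,A_{i_q}$, with $i_1<\cdots<i_q$. For $s<s'$, the set $A_{i_{s'}}$ is joined to $A_r$ in $\Gamma_{i_s}$. Step 1 therefore gives an element $j_s\in A_r\setminus A_{i_s}$ that belongs to $A_{i_{s'}}$ for every $s'>s$. Since $j_{s'}\notin A_{i_{s'}}$, the elements $j_1,\ldots,j_q$ of $A_r$ are distinct.

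\emph{Step 3. Call two sets adjacent if one is obtained from the other by adding a single element. The adjacent pairs among $A_1,\ldots,A_L$ form a forest.}

Suppose there is a cycle, and let $A_i$ be its member of least index. Its two neighbors on the cycle have larger indices, so they are $A_i\cup\{j\}$ and $A_i\cup\{j'\}$ with $j\neq j'$. The rest of the cycle connects them in $\Gamma_i$. By Step 1 they share an element outside $A_i$, which is impossible.

\emph{Step 4. Counting.}

Let $a=\lfloor k/2-k^{2/3}\rfloor$, with $k$ so large that $a>3$. Let $\mathcal F$ consist of the sets $A_i$ with $a\leq|A_i|\leq k-a$. By Hoeffding's inequality and the bound $S_K\geq2^k/(k+1)$,
\[
L-|\mathcal F|\leq2^{k+1}\exp(-2k^{1/3})=o(S_K/k).
\]
Order $[k]$ uniformly at random, and consider the chain of its initial segments. Let $Z$ be the number of members of $\mathcal F$ on this chain. A set $A$ is on the chain with probability $1/\binom k{|A|}\geq1/S_K$, so $\mathbb EZ\geq|\mathcal F|/S_K$. We bound $\mathbb E\binom Z2$, the expected number of pairs on the chain, in two parts.

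First take the adjacent pairs. By Step 3, each can be assigned to one of its two sets in such a way that no set receives more than one pair: root each tree and assign each edge to its end farther from the root. Given that $A\in\mathcal F$ is on the chain, a specified adjacent set is on it with probability $1/|A|$ or $1/(k-|A|)$, and both are at most $1/a$. The adjacent pairs therefore contribute at most $\mathbb EZ/a$.

Now take the pairs $B\subset A$ with $|A\setminus B|\geq2$. Here $2\leq a\leq|B|\leq|A|-2$. Given that $A$ is on the chain, $B$ is on it with probability
\[
\binom{|A|}{|B|}^{-1}\leq\frac2{|A|(|A|-1)}\leq\frac{2}{|A|\,a}.
\]
By Step 2 there are at most $|A|$ such sets $B$ for each $A$. These pairs therefore contribute at most $2\,\mathbb EZ/a$.

Every nonnegative integer $Z$ satisfies $Z\leq1+\binom Z2$. It follows that $\mathbb EZ\leq1+3\,\mathbb EZ/a$, and so
\[
|\mathcal F|\leq\frac a{a-3}\,S_K=\Bigl(1+\frac{6+o(1)}k\Bigr)S_K.\qedhere
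\]
\end{proof}

We can now construct the profile. Suppose that $d>L_K$, and let $e_m$ be the $m$th unit vector of $\mathbb R^M$. Define
\[
\sigma^n=(e_{n+1}-e_n)-2^{k+1}(e_{n+2}-e_{n+1})\quad(1\leq n<d),\qquad \sigma^d=e_{d+1}-e_d .
\]
Let $P^0$ be uniform on the first $d+1$ factors. For $n\leq d$ put $P^n=P^0+\eta\sigma^n$, where $\eta=2^{-k-1}/(d+1)$. These are probability vectors. Any remaining individuals have the distribution $P^d$.

The first nonzero coordinate of $\sigma^n$ is the $n$th, so $\sigma^1,\ldots,\sigma^d$ are linearly independent. Hence $P^0$ is not an affine combination of $P^1,\ldots,P^N$.

If \eqref{eq:min} failed, Lemma~\ref{lem:tests}(i) would give a $K$-test $b$ with $\sigma^n\cdot b>0$ for all $n\leq d$. Reading these inequalities from $n=d$ down to $n=1$, we find that $b_1,\ldots,b_{d+1}$ is strictly increasing and lacunary. Its last $d$ terms are positive, so they are values of one belief function on $[k]$. This contradicts $d>L_K$. Thus \eqref{eq:min} holds, and it implies $K$-unanimity. \qed

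\medskip
To meet the mirror condition as well, suppose that $d\geq2L$, where $L=L_K+1$, and let $P^0$ be uniform on the first $2L+1$ factors. Form $\sigma^1,\ldots,\sigma^L$ as above, with $L$ in place of $d$. Let $\sigma^{L+n}$ be $-\sigma^n$ shifted $L$ coordinates to the right. Put $P^n=P^0+\eta\sigma^n$ for $n\leq2L$, with $\eta>0$ small, and let any remaining individuals copy the last of these. The $2L$ vectors are again independent. For every $K$-test $b$, the preceding argument gives an individual in the first group with $P^n\cdot b\leq P^0\cdot b$, and one in the second with $P^n\cdot b\geq P^0\cdot b$. Both conditions follow.

\subsection{Proof of Theorem~\ref{thm:distance}}

For $P,Q\in\Delta$ we have $\|P-Q\|=\max_{h\in[0,1]^M}(P-Q)\cdot h$. By the minimax theorem, the distance from $P^0$ to the set of mixtures is
\begin{equation}\label{eq:minimax}
\varepsilon=\max_{h\in[0,1]^M}\ \min_{1\leq n\leq N}\ (P^n-P^0)\cdot h .
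\end{equation}

We begin with the upper bound. Let $h$ attain the maximum, put $J=2^k-2$, and suppose that $\varepsilon>1/(2J)=1/(2^K-4)$. For $\omega\in(0,1)$ define
\[
z_m=\lceil Jh_m+\omega\rceil-1\in\{0,\ldots,J\},\qquad r_m=\lceil Jh_m+\omega\rceil-(Jh_m+\omega)\in[0,1).
\]
If $\omega$ is uniformly distributed, each $r_m$ has mean $\frac12$. So we may fix $\omega$ with $P^0\cdot r\leq\frac12$. The vector $z-Jh-r$ has equal coordinates, and therefore
\[
(P^n-P^0)\cdot z\geq J\varepsilon-\tfrac12>0,\qquad n=1,\ldots,N.
\]
Choose $c$ with $P^n\cdot z>c>P^0\cdot z$ for all $n\geq1$. For small $\tau>0$, put $\mu(\varnothing)=\frac12-\tau c$ and $\mu(\{j\})=\tau2^{j-1}$ for $j\in[k]$. Give the remaining mass to $[k]$, which is not a singleton because $k\geq2$. Since $z_m\leq2^k-2$, we can write $z_m=\sum_{j\in U_m}2^{j-1}$ with $U_m\neq[k]$. Then $b_m=g(U_m)=\frac12+\tau(z_m-c)$ defines a $K$-test with $P^n\cdot b>\frac12>P^0\cdot b$. By Lemma~\ref{lem:tests}(ii), $P^0$ is not $K$-unanimous.

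For the lower bound, let $V=2^k+1$ and $M>V$, and let $P^0$ be uniform. Introduce one individual for each partition $\Pi$ of $\{1,\ldots,M\}$ into at most $V$ blocks. His distribution $P^\Pi$ puts mass $|B|/M$ on the largest index in $B$, for each block $B$.

The level sets of a $K$-test $b$ form such a partition $\Pi$, and then $P^\Pi\cdot b=P^0\cdot b$. This proves (a), and with it $K$-unanimity. Take $h_m=(m-1)/(M-1)$. For every $\Pi$, the Cauchy--Schwarz inequality gives
\[
(P^\Pi-P^0)\cdot h
=\sum_{B\in\Pi}\sum_{m\in B}\frac{\max B-m}{M(M-1)}
\geq\sum_{B\in\Pi}\frac{|B|(|B|-1)}{2M(M-1)}
\geq\frac{M-V}{2V(M-1)} .
\]
By \eqref{eq:minimax}, the last expression is a lower bound for $\varepsilon$. As $M\to\infty$ it tends to $1/(2V)=1/(2^K+2)$.

Finally, summation by parts, with $w(0)=0$ and $w(1)=1$, gives
\[
\delta_P(t)=\beta_M^t+\sum_{m<M}w\Bigl(\sum_{i\leq m}P_i\Bigr)(\beta_m^t-\beta_{m+1}^t).
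\]
Passing from $P^0$ to $P^\Pi$ moves mass only to larger indices, and it moves some mass because $M>V$. So no partial sum rises, and at least one falls. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:dictator}}

For (i) we use Lyapunov's convexity theorem in the following form. Given finitely many nonatomic finite measures, a Borel set $I$ and $u\in[0,1]$, there is a Borel set $E\subseteq I$ with $\upsilon(E)=u\,\upsilon(I)$ for each of the measures $\upsilon$.

Partition $[0,1]$ into nondegenerate intervals $I_1,\ldots,I_N$. Let $\upsilon^n$ be uniform on $I_n$, and let $\upsilon^0=G(\upsilon^1,\ldots,\upsilon^N)$. Choose $i$ with $\lambda=\upsilon^0(I_i)>0$. This choice does not depend on the profile. We show that $i$ is a dictator.

Suppose that $P^0=F(\mathbf P)$ differs from $P^i$ in coordinate $m$, and write $q_n=P^n_m$ for $n=0,\ldots,N$. Since $q_0\neq q_i$, there are $u,v\in[0,1]$ with
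\[
q_iu+(1-q_i)v>\tfrac12>q_0u+(1-q_0)v .
\]
Choose $\theta\in(\frac12,1)$ such that $\lambda\bigl(q_0u+(1-q_0)v\bigr)+(1-\lambda)\theta<\frac12$. By Lyapunov's theorem there are Borel sets $E_1$ and $E_2$ that, under each of $\upsilon^0,\ldots,\upsilon^N$, contain the fractions $u$ and $v$ of $I_i$, respectively, and the fraction $\theta$ of every other $I_n$. The number
\begin{equation}\label{eq:target}
q_n\upsilon^n(E_1)+(1-q_n)\upsilon^n(E_2)
\end{equation}
is then above $\frac12$ for every $n\geq1$, and below $\frac12$ for $n=0$.

Partition $[0,1]$ into four Borel sets according to the value of $R=\{j\in\{1,2\}:\gamma\notin E_j\}$. Inside each, take a compact set $C_R$ that avoids the factors and omits an arbitrarily small amount of the measure $\sum_{n=0}^N\upsilon^n$. Apply Lemma~\ref{lem:menu} with $k=2$, with $(s_{1m},s_{2m})=(0,1)$, and with $(s_{1l},s_{2l})=(1,0)$ for $l\neq m$. The project $x$ always survives the first stage. It ties only with $y^1$ at $\beta_m$, and only with $y^2$ at the other factors. Hence, for each $n=0,\ldots,N$, agent $n$ chooses $x$ with probability arbitrarily close to \eqref{eq:target}. This contradicts $3$-unanimity.

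For (ii), consider a menu $\{x,y\}$. Let $\rho_n$ be the probability that agent $n$ chooses $x$, and let $u_n$ be the $\upsilon^n$-probability that $x$ is better than $y$ at $\gamma$. Given $\beta_m$, agent $n$ chooses $x$ with probability $1$, $u_n$ or $0$, according as $x$ wins, ties or loses at $\beta_m$. The mirror condition for $y$ is the unanimity condition for $x$ with strict inequalities.

Let the planner always use $\upsilon^1$. Let $F(\mathbf P)=P^1$, except that $F(\mathbf P)=(0.8,0.2,0,\ldots,0)$ when $P^1=(0.9,0.1,0,\ldots,0)$ and $P^2=\cdots=P^N=e_2$. This rule is not dictatorial, and only the exceptional profile needs checking. If $\rho_1,\rho_2\geq\frac12$ there, then $x$ loses at neither $\beta_1$ nor $\beta_2$. If $x$ wins at $\beta_1$, then $\rho_0\geq0.8$. If it ties at $\beta_1$, then $\rho_0\geq\rho_1$. Both conditions follow.

When $M=2$, define
\[
\psi(q)=\frac{2q-1}{2\max\{q,1-q\}} .
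\]
This is a continuous increasing bijection from $[0,1]$ to $[-\frac12,\frac12]$, and $\psi(1-q)=-\psi(q)$. Let $\psi(P^0_1)$ be the average of the numbers $\psi(P^n_1)$, and let $\upsilon^0$ be the average of the measures $\upsilon^n$. Up to an exchange of the two factors, an agent's conditional probabilities of choosing $x$ are $(0,0)$, $(1,1)$, $(u,u)$, $(1,0)$, $(u,0)$ or $(u,1)$, and the case is the same for all agents. The first two cases are trivial. In the other four, an agent with $P_1=q$ chooses $x$ with probability at least $\frac12$ if and only if, respectively,
\[
u\geq\tfrac12,\qquad\psi(q)\geq0,\qquad\psi(q)\geq1-u,\qquad\psi(q)\leq u .
\]
Each inequality is linear in $(\psi(q),u)$, so both it and its negation are preserved by averaging. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

For (i), fix $n$ and write $f=f^n$, with coordinates $f_m$. If individual $n$ has the distribution $P$ and all the others have $Q$, the planner has
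\[
Q+f(P)-f(Q)\in\Delta .
\]
It follows that the sum of the coordinates of $f$ is constant, and that $f_m(P)\geq f_m(Q)-Q_m$ for all $P$ and $Q$. So $f_m$ is bounded below, and after subtracting its infimum we have $0\leq f_m(Q)\leq Q_m$ for all $Q$.

Suppose that $P_m=Q_m=a$. If $a\leq\frac12$, let $b_m=1$ and let the other coordinates of $b$ equal $(\frac12-a)/(1-a)$. If $a>\frac12$, let $b_m=1/(2a)$ and let the other coordinates be zero. A belief function on a one-element set takes the value $1$ and one arbitrary value in $[0,1]$, so in both cases $b$ is a $2$-test. Also $P\cdot b=Q\cdot b=\frac12$. Lemma~\ref{lem:tests}(ii) and unanimity give $(f(P)-f(Q))\cdot b\geq0$, and exchanging $P$ and $Q$ gives equality. The coordinates of $f(P)-f(Q)$ sum to zero, while $b$ is constant outside $m$ and has a different value at $m$. Hence $f_m(P)=f_m(Q)$.

Thus $f_m(P)=\varphi_m(P_m)$, where $\varphi_m\geq0$ and $\varphi_m(0)=0$. We finish with the classical argument for linear opinion pools \citep{AW,McConway}. Take distinct indices $m,l$ and a third index. Compare the distributions $(a+a',0,1-a-a')$ and $(a,a',1-a-a')$ on these three indices. Since the coordinate sum of $f$ is constant,
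\[
\varphi_m(a+a')=\varphi_m(a)+\varphi_l(a')\qquad(a,a'\geq0,\ a+a'\leq1).
\]
Taking $a=0$ shows that the functions $\varphi_m$ coincide. Their common value is additive and nonnegative, so it is $a\mapsto\lambda_na$ for some $\lambda_n\geq0$. Therefore $F(\mathbf P)=\sum_n\lambda_nP^n+c$ for a constant vector $c$. The identity $F(P,\ldots,P)=P$ gives $\sum_n\lambda_n=1$ and $c=0$.

For (ii), write $q_n=P^n_1$ and put
\[
F(\mathbf P)=\frac{q_1+q_2}2\,P^1+\Bigl(1-\frac{q_1+q_2}2\Bigr)P^2 .
\]
This is always a mixture, so it is $K$-unanimous for every $K$, and $F(P,\ldots,P)=P$. Its first coordinate is $q_1^2/2+(q_2-q_2^2/2)$, and its second is one minus the first. Hence $F$ is polynomial and separable, but not linear. \qed

\begin{thebibliography}{99}\small

\bibitem[Acz\'el and Wagner(1980)]{AW} Acz\'el, J. and Wagner, C. (1980). A characterization of weighted arithmetic means. \emph{SIAM Journal on Algebraic and Discrete Methods}, 1, 259--260.

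\bibitem[Block and Marschak(1960)]{BM} Block, H. D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}, 97--132. Stanford University Press.

\bibitem[Carroll and Katona(2008)]{CK} Carroll, T. and Katona, G. O. H. (2008). Bounds on maximal families of sets not containing three sets with $A\cap B\subset C$, $A\not\subset B$. \emph{Order}, 25, 229--236.

\bibitem[Echenique and Valenzuela-Stookey(2024)]{EV} Echenique, F. and Valenzuela-Stookey, Q. (2024). Utilitarian social choice and distributional welfare analysis. arXiv:2411.01315.

\bibitem[Gilboa et~al.(2004)]{GSS} Gilboa, I., Samet, D., and Schmeidler, D. (2004). Utilitarian aggregation of beliefs and tastes. \emph{Journal of Political Economy}, 112, 932--938.

\bibitem[Graham and Sloane(1980)]{GS} Graham, R. L. and Sloane, N. J. A. (1980). Lower bounds for constant weight codes. \emph{IEEE Transactions on Information Theory}, 26, 37--43.

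\bibitem[Gul and Pesendorfer(2006)]{GP} Gul, F. and Pesendorfer, W. (2006). Random expected utility. \emph{Econometrica}, 74, 121--146.

\bibitem[Harsanyi(1955)]{Harsanyi} Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{Journal of Political Economy}, 63, 309--321.

\bibitem[Hylland and Zeckhauser(1979)]{HZ} Hylland, A. and Zeckhauser, R. (1979). The impossibility of Bayesian group decision making with separate aggregation of beliefs and values. \emph{Econometrica}, 47, 1321--1336.

\bibitem[Katona and Tarj\'an(1983)]{KT} Katona, G. O. H. and Tarj\'an, T. G. (1983). Extremal problems with excluded subgraphs in the $n$-cube. In \emph{Graph Theory}, Lecture Notes in Mathematics 1018, 84--93. Springer.

\bibitem[Lubell(1966)]{Lubell} Lubell, D. (1966). A short proof of Sperner's lemma. \emph{Journal of Combinatorial Theory}, 1, 299.

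\bibitem[Ma(2025)]{Ma} Ma, W. (2025). Random discounting and assessment of intertemporal projects: a non-expected utility approach. arXiv:2508.17978.

\bibitem[McConway(1981)]{McConway} McConway, K. J. (1981). Marginalization and linear opinion pools. \emph{Journal of the American Statistical Association}, 76, 410--414.

\bibitem[Mongin(1995)]{Mongin} Mongin, P. (1995). Consistent Bayesian aggregation. \emph{Journal of Economic Theory}, 66, 313--351.

\bibitem[Shafer(1976)]{Shafer} Shafer, G. (1976). \emph{A Mathematical Theory of Evidence}. Princeton University Press.

\bibitem[Sperner(1928)]{Sperner} Sperner, E. (1928). Ein Satz \"uber Untermengen einer endlichen Menge. \emph{Mathematische Zeitschrift}, 27, 544--548.

\end{thebibliography}
\end{document}
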